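# Hierarchical Quadratic Programming in Closed Loop: the Critical Gain Ratio for Affine Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical least-square programs are commonly used to select the acceleration of a robot, each priority level being regulated with its own stiffness and damping. When the tasks are affine equalities, these gains can be tuned independently. This paper shows that this is no longer true with inequalities, and determines how far apart the gains can be. We consider fixed affine tasks in continuous time, with no bound on the acceleration.

Suppose that all the levels are critically damped. If the ratio of the largest to the smallest natural frequency is below $\rho^*=4.5911\ldots$, the configuration converges exponentially to the set of lexicographic optima. This holds for any number of levels, any conflict or rank deficiency, and any use of the remaining redundancy. For every ratio above $\rho^*$, there is a hierarchy of three compatible tasks with an exponentially diverging motion. Both statements follow from a formula for the exact worst-case rate when each level has two real poles in given ranges. An example with eight joints and integer data illustrates the divergence.

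## 1 Introduction

A strict hierarchy is a classical way to arbitrate between the objectives of a redundant robot [Siciliano and Slotine, 1991]. It was extended to inequalities at any level in [Kanoun et al., 2011], and the resulting hierarchical quadratic program (HQP) was made solvable at control frequency in [Escande et al., 2014]. Such programs are often written at the acceleration level [De Lasa et al., 2010, Saab et al., 2013, Herzog et al., 2016]. Each task then carries a stiffness and a damping, which it is natural to tune one level at a time. The solver guarantees that the priorities are respected at every instant. We ask whether the resulting motion brings the robot to a configuration that respects them too.

At the velocity level, the stability of hierarchies of equalities was studied in [Antonelli, 2009, An and Lee, 2019]. Inequalities were handled by switching between such hierarchies in [Moe et al., 2016], and by coupling the slacks of a single program in [Notomista et al., 2023]. The stability statement of [Escande et al., 2014] concerns the HQP itself, at the velocity level and for inequalities that a zero velocity satisfies. At the acceleration level, Lyapunov stability was obtained in [Bouyarmane and Kheddar, 2018] for weighted tasks without constraints.

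An inequality regulated at the acceleration level is also an exponential control barrier function [Nguyen and Sreenath, 2016], and the closest results concern safety filters for linear systems. Spectral conditions for stability and for divergence are given in [Mestres et al., 2026] for one affine constraint. Several constraints are considered in [Mousavi et al., 2026b], with relative degree one, a common gain, and a program assumed to be feasible. Stability is then certified by matrix inequalities that range over the active sets, and divergence is certified for a fixed active set. The choice of gains that keep the program feasible is studied in [Mousavi et al., 2026a]. However, these tests depend on the constraint matrices and do not cover conflicting levels.

We look for a condition on the gains alone. The setting is that of fixed affine tasks, unbounded acceleration and one pair of real poles per level. The contributions are the following:

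- We prove a global bound $Ce^{-\alpha t}$ on the distance to the lexicographic optima, for every $\alpha$ below an explicit rate $\alpha^*$ that depends only on the extreme poles. No assumption is made on the task matrices or on feasibility.
- We prove that $\alpha^*$ is the exact worst case over all dimensions, already for three compatible tasks.
- For critically damped levels with frequencies in $[a,c]$, the rate is $\alpha^*=a-\theta(c-a)$, where $\theta=0.27846\ldots$ solves $\theta e^{\theta}=1/e$. Convergence is thus guaranteed when $c/a<\rho^*=1+1/\theta$ and can fail when $c/a>\rho^*$. The case of equality is left open.

The control law and the rate $\alpha^*$ are defined in Sec. 2. The bound is proved in Sec. 3, and the hierarchies that approach it are built in Sec. 4. A small diverging example is given in Sec. 5.

## 2 Hierarchies of tasks in closed loop

### 2.1 Context: the hierarchical program [Escande et al., 2014]

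The configuration is $q\in\mathbb R^n$. For $k=1,\dots,p$, level $k$ asks for $A_kq\le b_k$, with $A_k$ and $b_k$ constant. An equality is written as two opposite inequalities. The best configurations are the solutions of

$$
\operatorname*{lex\,min}_{q,\,w_1\dots w_p}\ \{\|w_1\|,\dots,\|w_p\|\}\quad\text{subject to}\quad A_kq\le b_k+w_k,\ \ k=1,\dots,p. \tag{1}
$$

This means that the slack $w_k^*$ minimizes the Euclidean norm $\|w_k\|$ under the constraint of level $k$ and the constraints $A_jq\le b_j+w_j^*$ for $j<k$. Each $w_k^*$ is unique, and the optimal configurations form the nonempty polyhedron

$$
\mathcal O=\{q:\ A_kq\le b_k+w_k^*,\ \ k=1,\dots,p\}.
$$

The optimality conditions of level $k$ provide multipliers $\lambda_1,\dots,\lambda_k\ge0$ such that, for every $q^*\in\mathcal O$,

$$
\lambda_k=w_k^*,\qquad \sum_{j\le k}A_j^T\lambda_j=0,\qquad \lambda_j^T(b_j+w_j^*-A_jq^*)=0\quad(j\le k). \tag{2}
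$$

### 2.2 Control at the acceleration level

The input is $u=\ddot q$, as for a fully actuated robot under exact inverse dynamics. Level $k$ has two real poles $-\omega_k$ and $-\omega_k'$, with $0<\omega_k\le\omega_k'$. We set

$$
D_k(s)=(s+\omega_k)(s+\omega_k'),\qquad d_k=\omega_k\omega_k',
$$

and we also write $D_k$ for the operator $D_k(d/dt)$. The stiffness is $d_k$ and the damping is $\omega_k+\omega_k'$. The level is critically damped when $\omega_k=\omega_k'$.

The error $e_k=A_kq-b_k$ is asked to satisfy $D_ke_k\le0$. For a state $(q,\dot q)$ and an acceleration $u$, let

$$
y_k[u]=q+\frac{(\omega_k+\omega_k')\dot q+u}{d_k}.
$$

The request reads $A_ky_k[u]\le b_k$, so the controller solves

$$
\operatorname*{lex\,min}_{u,\,w_1\dots w_p}\ \{\|w_1\|,\dots,\|w_p\|\}\quad\text{subject to}\quad A_k\,y_k[u]\le b_k+w_k,\ \ k=1,\dots,p. \tag{3}
$$

The division of level $k$ by $d_k$ does not change the optimal accelerations.

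A *motion* is a function $q$ on $[0,\infty)$, with locally Lipschitz derivative, such that $\ddot q(t)$ is optimal for (3) at almost every $t$. Its optimal slacks are denoted by $w_k(t)$, and we write $y_k=y_k[\ddot q]=D_kq/d_k$. Statements about motions are understood for almost every $t$.

Motions exist from every state. Indeed, the least-norm optimum of (3) is a function of the state whose graph is a finite union of polyhedra, so it is Lipschitz [Robinson, 1981]. We do not impose this choice. The remaining redundancy may be given to further tasks of lower priority, even nonlinear or time-varying ones.

### 2.3 Hierarchy of equality constraints

Suppose that all the levels are equalities. The decomposition of [Escande et al., 2014] then gives matrices $U_k$, which depend only on $A_1,\dots,A_k$, such that the optima of (1) are the solutions of $U_k^Te_k=0$ for all $k$. Applied to (3), it gives $D_k(U_k^Te_k)=0$. Every motion therefore converges to $\mathcal O$, whatever the gains. Any restriction on the gains must come from the activation and deactivation of inequalities.

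### 2.4 Range of the gains and critical rate

We suppose that

$$
a\le\omega_k\le c,\qquad a'\le\omega_k'\le c'\qquad(k=1,\dots,p), \tag{4}
$$

where $0<a\le a'$ and $c\le c'$. The slowest and the fastest admissible levels have the polynomials

$$
D_-(s)=(s+a)(s+a'),\qquad D_+(s)=(s+c)(s+c').
$$

Let $\phi(z)=(z-a)(z-a')$. If $c\le a'$, we set $h=\beta=0$. If $c>a'$, we set

$$
h=\frac{\log\phi(c')-\log\phi(c)}{c'-c}>0,\qquad \beta=\phi(c)e^{-hc}=\phi(c')e^{-hc'}, \tag{5}
$$

the quotient being read as a derivative when $c=c'$. In both cases, $\Phi(z)=\phi(z)e^{-hz}$ decreases strictly from $+\infty$ to $0$ on $(-\infty,a]$. The *critical rate* is the unique $\alpha^*\le a$ such that

$$
\Phi(\alpha^*)=\beta. \tag{6}
$$

In particular, $\alpha^*=a$ when $c\le a'$.

For critically damped levels with $c>a$, we take $a'=a$ and $c'=c$. Then $h=2/(c-a)$. With $\theta=(a-\alpha^*)/(c-a)$, the square root of (6) becomes $\theta e^\theta=1/e$. Hence

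$$
\alpha^*=a-\theta\,(c-a),\qquad \alpha^*>0\iff \frac ca<\rho^*=1+\frac1\theta=4.5911\ldots \tag{7}
$$

These quantities can be seen on a single joint with $0\le q\le1$. Give the frequency $a$ to the upper limit and $c$ to the lower one. The joint starts at rest at $q=1$ and descends as fast as the lower limit allows, along $q=(1+ct)e^{-ct}$. On this curve, $D_-q$ is largest at time $h$, where it equals $\beta$. The upper limit requires $D_-q\le a^2$. It therefore opposes the braking of the joint exactly when $\beta>a^2$, that is, when $c/a>\rho^*$.

## 3 Convergence to the lexicographic optimum

### 3.1 Principle: a trial acceleration

An optimum of (3) is at least as good as any other acceleration. We build one that makes every $y_k[u]$ a weighted sum of the past values of $y_k$, with nonnegative weights. By convexity, the present slacks are then bounded in terms of the past ones. Comparing a signal with an average of its shifts is the idea behind the multipliers of [O'Shea, 1967, Zames and Falb, 1968]. Here a single acceleration has to achieve this for all the levels at once.

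Place the origin at a point of $\mathcal O$. For a motion $q$, the trial acceleration is

$$
\tilde u(t)=-(a+a')\dot q(t)-aa'q(t)+\beta\,q(t-h), \tag{8}
$$

the last term being omitted for $t<h$. It serves only in the analysis and is never applied to the robot. Let $\kappa_k$ be the function on $[0,\infty)$ whose Laplace transform is

$$
\hat\kappa_k(s)=1-\frac{D_-(s)-\beta e^{-hs}}{D_k(s)}. \tag{9}
$$

We write $(\kappa*f)(t)=\int_0^t\kappa(r)f(t-r)\,dr$.

**Lemma 3.1.** *Under (4), each $\kappa_k$ is nonnegative, and $\int_0^\infty\kappa_k(t)e^{\alpha t}dt<1$ for every $\alpha<\alpha^*$. If $\alpha^*\ge0$, then $\int_0^\infty\kappa_k\le1$. Moreover, for a constant $C$ that does not depend on the motion,*

$$
\big\|y_k[\tilde u](t)-(\kappa_k*y_k)(t)\big\|\le C\,(\|q(0)\|+\|\dot q(0)\|)\,(1+t)e^{-at}. \tag{10}
$$

The proof is given in App. A.

The trial acceleration may slightly disturb the levels having priority. This is corrected with the error bound of [Hoffman, 1952]: for every matrix $G$ there is a constant $H$ such that, for all $x$ and all $g$ for which $\mathcal P=\{z:Gz\le g\}$ is nonempty,

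$$
\operatorname{dist}(x,\mathcal P)\le H\,\|\max(Gx-g,0)\|. \tag{11}
$$

### 3.2 Stability

**Theorem 3.2.** *Consider any hierarchy (3) whose poles satisfy (4), and let $\alpha<\alpha^*$. There is a constant $C$ such that every motion satisfies*

$$
\operatorname{dist}(q(t),\mathcal O)+\sum_{k=1}^p\|w_k(t)-w_k^*\|\le C\,E\,e^{-\alpha t}. \tag{12}
$$

*Here $E=\operatorname{dist}(q(0),\mathcal O)+\|\dot q(0)\|$ if $\alpha^*\ge0$, and $E=1+\|q(0)\|+\|\dot q(0)\|$ otherwise. If $\mathcal O$ is a single point, $\|\dot q(t)\|$ satisfies the same bound.*

*Proof.* If $\alpha^*\ge0$, place the origin at the point of $\mathcal O$ closest to $q(0)$. Otherwise, place it at a fixed point of $\mathcal O$. In these coordinates, set

$$
\sigma_k=b_k+w_k^*\ge0,\qquad v_k(t)=w_k(t)-w_k^*,\qquad \varepsilon(t)=Ee^{-\alpha t}.
$$

Then $A_ky_k\le\sigma_k+v_k$. The letter $C$ denotes constants that do not depend on the motion, and scalar bounds on vectors are meant componentwise.

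Two elementary facts are used repeatedly.

(i) If $f$ is locally bounded and $f\le\kappa_k*f+C\varepsilon$, then $f\le C\varepsilon$. Indeed, the essential supremum $M$ of $e^{\alpha t}\max(f,0)$ on any $[0,T]$ satisfies $M\le M\int_0^\infty\kappa_ke^{\alpha t}dt+CE$, and the integral is less than 1.

(ii) If $\dot z+\omega z\le C\varepsilon$ and $z(0)\le CE$, with $\omega\ge a$, then $z\le C\varepsilon$. This follows by integration, since $\omega>\alpha$.

Let $m_k(t)=\int_0^t\kappa_k$. We have $\max(m_k-1,0)\le C\varepsilon$. If $\alpha^*\ge0$, the left side is zero. Otherwise it is bounded while $\varepsilon\ge1$, and $\sigma_k$ does not depend on the motion. Convolving $A_ky_k\le\sigma_k+v_k$ with $\kappa_k\ge0$ and using (10), we get in both cases

$$
A_k\,y_k[\tilde u]\le\sigma_k+\kappa_k*v_k+C\varepsilon\qquad(k=1,\dots,p). \tag{13}
$$

We prove $\|v_k\|\le C\varepsilon$ by induction on $k$. Suppose that it holds for all $j<k$. Then $\|\kappa_j*v_j\|\le C\varepsilon$ as well. At time $t$, level $k$ minimizes $\|w\|$ over the polyhedron

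$$
\mathcal P(t)=\{(u,w):\ A_jy_j[u]\le b_j+w_j(t)\ \ (j<k),\quad A_ky_k[u]\le b_k+w\}.
$$

It contains $(\ddot q(t),w_k(t))$, and only its right-hand side depends on $t$ and on the motion. By (13), the pair $(\tilde u,\tilde w)$ with

$$
\tilde w=w_k^*+\kappa_k*v_k=(1-m_k)w_k^*+\kappa_k*w_k
$$

violates the constraints of $\mathcal P(t)$ by at most $C\varepsilon$.

*Step 1: upper bound along $w_k^*$.* By (11),

$$
\|w_k\|\le\|\tilde w\|+C\varepsilon\le|1-m_k|\,\|w_k^*\|+\kappa_k*\|w_k\|+C\varepsilon .
$$

Thus $f=\|w_k\|-\|w_k^*\|$ satisfies $f\le\kappa_k*f+C\varepsilon$. By (i) and the Cauchy–Schwarz inequality,

$$
w_k^{*T}v_k\le\|w_k^*\|\,f\le C\varepsilon. \tag{14}
$$

*Step 2: lower bound along $w_k^*$.* Take the multipliers (2) and set $z_j=\lambda_j^TA_jq$ for $j\le k$. Since $\lambda_j^T\sigma_j=0$, the induction hypothesis and (14) give

$$
\sum_{j\le k}z_j=0,\qquad D_jz_j\le d_j\,\lambda_j^Tv_j\le C\varepsilon. \tag{15}
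$$

Applying (ii) twice gives $\dot z_j+\omega_jz_j\le C\varepsilon$, and then $z_j\le C\varepsilon$. Because the $z_j$ sum to zero, $|z_j|\le C\varepsilon$. It follows that $\dot z_j\le C\varepsilon$, and the zero sum gives $|\dot z_j|\le C\varepsilon$. Then (15) gives $\ddot z_j\le C\varepsilon$, and in the same way $|\ddot z_j|\le C\varepsilon$. Therefore $d_k\,w_k^{*T}v_k\ge D_kz_k\ge-C\varepsilon$. With (14),

$$
|w_k^{*T}v_k|\le C\varepsilon. \tag{16}
$$

*Step 3: bound on the whole slack.* Add to $\mathcal P(t)$ the constraint $w_k^{*T}w\le w_k^{*T}w_k(t)$. The new polyhedron still contains $(\ddot q(t),w_k(t))$. By (16), the pair $(\tilde u,\tilde w)$ still violates its constraints by at most $C\varepsilon$. Each of its points has $\|w\|\ge\|w_k(t)\|$, so that

$$
\|w-w_k^*\|^2=\|w\|^2-2w_k^{*T}w+\|w_k^*\|^2\ge\|v_k(t)\|^2 .
$$

Using (11) again,

$$
\|v_k\|\le\|\tilde w-w_k^*\|+C\varepsilon\le\kappa_k*\|v_k\|+C\varepsilon .
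$$

By (i), $\|v_k\|\le C\varepsilon$. This completes the induction.

*Step 4: the configuration.* The vector $x_k=A_kq-\sigma_k$ satisfies $D_kx_k\le d_kv_k\le C\varepsilon$. Since $\sigma_k\ge0$, both $x_k$ and $\dot x_k+\omega_kx_k$ are at most $CE$ at time 0. By (ii), $\dot x_k+\omega_kx_k\le C\varepsilon$ and $x_k\le C\varepsilon$. The bound (11), applied to $\mathcal O$, gives (12).

Finally, suppose that $\mathcal O=\{0\}$. Stack in a matrix $A^0$ the rows of the $A_k$ whose component of $\sigma_k$ is zero. The cone $\{x:A^0x\le0\}$ is then $\{0\}$. The bounds on $\dot x_k+\omega_kx_k$ and on $\|q\|$ give $A^0\dot q\le C\varepsilon$, and (11) gives $\|\dot q\|\le C\varepsilon$. □

### 3.3 Control at the velocity level

The same argument applies to inverse kinematics. The input is then $u=\dot q$, the controller is (3) with $y_k[u]=q+u/\omega_k$, and a motion is a locally Lipschitz function with optimal velocity almost everywhere.

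**Theorem 3.3.** *At the velocity level, with fixed affine tasks and any positive gains, (12) holds for every $\alpha<a=\min_k\omega_k$, with $E=\operatorname{dist}(q(0),\mathcal O)$.*

*Proof.* Take $\tilde u=-aq$ and $\kappa_k(t)=(\omega_k-a)e^{-\omega_kt}\ge0$. Then $y_k[\tilde u]=\kappa_k*y_k+(1-a/\omega_k)e^{-\omega_kt}q(0)$. For every $\alpha<a$, including $\alpha=0$, we have $\int_0^\infty\kappa_ke^{\alpha t}dt=(\omega_k-a)/(\omega_k-\alpha)<1$. This replaces Lemma 3.1. The previous proof applies with $D_k(s)=s+\omega_k$ and $d_k=\omega_k$, one derivative fewer being needed in Steps 2 and 4. □

### 3.4 Conclusion

For affine tasks, the gains are free at the velocity level. At the acceleration level, Th. 3.2 gives two simple tuning rules, each of which ensures global exponential convergence to $\mathcal O$:

- Keep the ratio between any two poles below $\rho^*$. With critical damping, this allows a stiffness ratio of 21.
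- Keep $\max_k\omega_k\le\min_k\omega_k'$, for example by giving the same slow pole to all the levels. The stiffnesses can then be arbitrarily far apart.

## 4 Hierarchies with the worst rate

If $c\le a'$, the rate $\alpha^*=a$ is that of a single equality task with polynomial $D_-$, so it cannot be improved. We suppose in this section that $c>a'$.

The trajectory and the constraints are designed together, using a cyclic symmetry. This way of building counterexamples is known for Lur'e systems and optimization algorithms in discrete time [Seiler and Carrasco, 2021, Kharitenko and Scherer, 2022, Goujaud et al., 2023]. In our case, finitely many linear inequalities must sustain a motion in continuous time. This is obtained with exponential B-splines, for which we refer to [Unser and Blu, 2005].

### 4.1 A cyclic hierarchy

Fix a dimension $n\ge4$ and a time step $\tau>0$. Coordinates are indexed by $0,\dots,n-1$, modulo $n$. Let $S$ be the shift $(Sx)_j=x_{j+1}$, let $\mathbf 1$ be the vector of ones, and let

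$$
K_-=(I-e^{-a\tau}S)(I-e^{-a'\tau}S),\qquad K_+=(I-e^{-c\tau}S)(I-e^{-c'\tau}S).
$$

These matrices commute and are invertible. They satisfy $K_\pm\mathbf 1=K_\pm^T\mathbf 1=k_\pm\mathbf 1$ for some $k_\pm>0$. The hierarchy is

$$
\begin{array}{lll}
\text{level 1:}& K_+q\ge0,&\text{with polynomial }D_-,\\
\text{level 2:}& K_-q\ge0,&\text{with polynomial }D_+,\\
\text{level 3:}& \mathbf 1^Tq=0,&\text{with polynomial }D_-\text{ or }D_+.
\end{array} \tag{17}
$$

The three tasks hold at $q=0$. They hold nowhere else, since levels 1 and 3 make $K_+q$ a nonnegative vector of zero sum. Thus $\mathcal O=\{0\}$. At every state, the first two levels of (3) can be satisfied together, by a large acceleration along $\mathbf 1$.

### 4.2 A periodic trajectory

Let $B_-$ be the convolution of the functions $e^{-at}$ and $e^{-a't}$, both restricted to $[0,\tau]$. Define $B_+$ in the same way from $c$ and $c'$. Both are continuous, positive on $(0,2\tau)$ and zero elsewhere. In this section and in App. B, convolutions are taken over $\mathbb R$.

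Let $\Delta_\pm$ be the operator obtained from $K_\pm$ by replacing $S$ with the delay $f(t)\mapsto f(t-\tau)$. For any $x$, we have $\int_0^\tau e^{-xr}(\dot f+xf)(t-r)\,dr=f(t)-e^{-x\tau}f(t-\tau)$. Applying this twice gives

$$
D_\pm(B_\pm*f)=B_\pm*D_\pm f=\Delta_\pm f, \tag{18}
$$

where derivatives may be taken in the sense of distributions.

For a function $f$ with bounded support, let $\langle f\rangle(t)\in\mathbb R^n$ have the components $\sum_{l\in\mathbb Z}f(t-(j+ln)\tau)$. It has period $n\tau$, and $\langle f\rangle(t-\tau)=S\langle f\rangle(t)$. Hence $\Delta_\pm\langle f\rangle=K_\pm\langle f\rangle$. We define the $C^2$ trajectory

$$
q=K_-^{-1}K_+^{-1}\langle B_-*B_+\rangle. \tag{19}
$$

By (18),

$$
K_+D_-q=\langle B_+\rangle\ge0,\qquad K_-D_+q=\langle B_-\rangle\ge0. \tag{20}
$$

So $\ddot q$ satisfies the first two levels of (3). Summing the components in (20) gives $\mathbf 1^TD_\pm q>0$ at all times.

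The impulse responses of $1/D_\pm$ are positive, and $q$ is periodic. Therefore $K_\pm q\ge0$ at all times, and $\mathbf 1^Tq$ is bounded below by a positive constant.

### 4.3 Optimality conditions

It remains to show that level 3 cannot do better. We call *certificate* a pair of vectors $\mu,\nu\ge0$ in $\mathbb R^n$ such that

$$
K_+^T\mu+K_-^T\nu=\gamma\mathbf 1\ \text{ for some }\gamma>0,\qquad \mu_0=\mu_1=\nu_0=\nu_1=0, \tag{21}
$$

with $\mu_2,\dots,\mu_{n-1}$ positive, and with $\nu_i,\nu_{i+1}$ positive for some $2\le i\le n-2$.

**Lemma 4.1.** *If a certificate exists, then (19) is a motion of (17), and $\ddot q(t)$ is the only optimal acceleration at every $t$.*

*Proof.* The hierarchy is invariant under $S$, so we may suppose that $t\in[\tau,2\tau]$. Only the components 0 and 1 of $\langle B_\pm\rangle(t)$ can then be nonzero. An acceleration $\ddot q+x$ satisfies the first two levels if and only if

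$$
\langle B_+\rangle+K_+x\ge0,\qquad\langle B_-\rangle+K_-x\ge0 .
$$

For such an $x$, (21) gives

$$
\gamma\,\mathbf 1^Tx=\mu^T(\langle B_+\rangle+K_+x)+\nu^T(\langle B_-\rangle+K_-x)\ge0. \tag{22}
$$

The residue of level 3 is proportional to $\mathbf 1^TD_\pm q+\mathbf 1^Tx$, whose first term is positive. Hence $x=0$ is optimal.

For any optimal $x$, (22) is an equality. Then $(K_+x)_j=0$ for $2\le j\le n-1$, and $(K_-x)_i=(K_-x)_{i+1}=0$. The first relations say that $x_2,\dots,x_{n+1}$ solve a recurrence of order two, with characteristic roots $e^{c\tau}$ and $e^{c'\tau}$. Extend them to a solution on $\mathbb Z$. The difference operator given by $K_-$ maps the solution space bijectively to itself, because its own roots $e^{a\tau}$ and $e^{a'\tau}$ are smaller. The image of our solution vanishes at two consecutive indices, so it is zero. Hence $x=0$. □

**Lemma 4.2.** *If $\alpha^*<0$, a certificate exists for some $n$ and $\tau$.*

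The multipliers are obtained by sampling a periodic version of the one-joint descent of Sec. 2.4. The complete proof is given in App. B.

### 4.4 Exact worst-case rate

**Theorem 4.3.** *Suppose that $c>a'$, and let $\alpha^*<\alpha<a$. In some dimension $n$, there is a hierarchy made of two levels of linear inequalities followed by the task $\mathbf 1^Tq=0$, with polynomials among $D_-$ and $D_+$, such that:*

1. *the three tasks are compatible, $\mathcal O=\{0\}$, and the first two levels of (3) can be satisfied together at every state;*
2. *some motion satisfies the two inequality tasks at all times, while $\mathbf 1^Tq(t)\ge\delta e^{-\alpha t}$ for a constant $\delta>0$;*
3. *the optimal acceleration is unique along this motion, so that levels added at a lower priority do not change it.*

*The initial state of this motion can be taken arbitrarily small.*

*Proof.* Subtract $\alpha$ from $a,a',c,c'$, which remain positive. This leaves $h$ unchanged and multiplies $\beta$ by $e^{h\alpha}$. The critical rate becomes $\alpha^*-\alpha<0$. Lemmas 4.1 and 4.2 then give a hierarchy (17) with polynomials $\bar D_\pm(s)=D_\pm(s-\alpha)$, and a periodic motion $\bar q$.

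Keep the matrices of this hierarchy, restore the polynomials $D_\pm$, and set $q=e^{-\alpha t}\bar q$. Then $D_\pm q=e^{-\alpha t}\bar D_\pm\bar q$. So (20) holds with its right-hand sides multiplied by $e^{-\alpha t}$, and the proof of Lemma 4.1 applies unchanged. The other claims follow from Secs. 4.1 and 4.2. Every positive multiple of $q$ has the same properties. □

Theorems 3.2 and 4.3 together give the following statement.

**Corollary 4.4.** *The rate $\alpha^*$ is the supremum of the $\alpha$ such that $\operatorname{dist}(q(t),\mathcal O)=O(e^{-\alpha t})$ for all the motions of all the hierarchies (3) that satisfy (4). For critically damped levels with frequencies in $[a,c]$, all these motions converge exponentially to $\mathcal O$ if $c/a<\rho^*$, and some diverge exponentially if $c/a>\rho^*$.*

## 5 Example of divergence

Consider eight joints, indexed modulo 8, and three critically damped levels:

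$$
\begin{array}{lll}
\text{level 1, frequency }a:& 36q_j-12q_{j+1}+q_{j+2}\ge0,& j=0,\dots,7,\\
\text{level 2, frequency }c>a:& 36q_j-60q_{j+1}+25q_{j+2}\ge0,& j=0,\dots,7,\\
\text{level 3, frequency }a\text{ or }c:& q_0+\dots+q_7=0.&
\end{array}
$$

Up to the factor 36, these are the matrices $K_\pm$ of the shifted frequencies $a-\alpha$ and $c-\alpha$, provided that $e^{-(c-\alpha)\tau}=1/6$ and $e^{-(a-\alpha)\tau}=5/6$. This gives

$$
\tau=\frac{\log5}{c-a},\qquad \alpha=a-\frac{\log(6/5)}{\log5}\,(c-a).
$$

A certificate is

$$
\mu=(0,\,0,\,42,\,131,\,172,\,972,\,2130,\,47100),
$$

$$
\nu=(0,\,0,\,4758,\,12613,\,22388,\,32436,\,41502,\,5028).
$$

Indeed, for each of the eight indices,

$$
36\mu_j-12\mu_{j-1}+\mu_{j-2}+36\nu_j-60\nu_{j-1}+25\nu_{j-2}=172800 .
$$

Lemma 4.1 and the rescaling used for Th. 4.3 give a motion of size $e^{-\alpha t}$. It diverges as soon as $c/a>\log6/\log(6/5)\approx9.83$.

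Take $a=1\,\mathrm{s}^{-1}$. With $c=4\,\mathrm{s}^{-1}$, the origin is globally exponentially stable by Th. 3.2. With $c=20\,\mathrm{s}^{-1}$, the same tasks admit a motion that grows like $e^{1.15t}$. Along this motion the inequalities are never violated. Two rows of each inequality level are inactive, and this pair moves forward by one index about every 85 ms.

## 6 Conclusion

We have determined the worst-case rate of the HQP control law at the acceleration level, for fixed affine tasks and real poles in given ranges. The rate depends only on these ranges. With critical damping, a frequency ratio below $4.5911\ldots$ makes every hierarchy converge to its lexicographic optima, whatever its conflicts. Any larger ratio makes some hierarchy diverge, although its tasks are compatible and its inequalities are always feasible.

This is a worst-case statement, and a given hierarchy may tolerate a larger ratio. At the threshold itself, Th. 3.2 excludes exponential growth of the distance to $\mathcal O$ but does not decide convergence. We also do not know whether two levels suffice to approach the worst rate. Complex poles, bounds on velocity or torque, sampling and configuration-dependent Jacobians are not covered by the proofs.

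## A Proof of Lemma 3.1

Write $x=\omega_k$ and $x'=\omega_k'$, and suppose first that $x<x'$. Partial fractions in (9) give

$$
(x'-x)\,\kappa_k(t)=\phi(x')e^{-x't}-\phi(x)e^{-xt}+\beta\big(e^{-x(t-h)}-e^{-x'(t-h)}\big)1_{t\ge h}. \tag{23}
$$

*Case $x\le a'$.* Then $\phi(x)\le0\le\phi(x')$, and the three contributions in (23) are nonnegative. The bound $x'\le c'$ is not used, so the case of a double pole follows by letting $x'$ decrease to $x$.

*Case $x>a'$.* Then $c>a'$. The function $\log\phi$ is concave on $(a',\infty)$. Since $x\le c$ and $x'\le c'$, its slope between $x$ and $x'$ is at least its slope between $c$ and $c'$, which is $h$. Therefore $\phi(x')e^{-x't}\ge\phi(x)e^{-xt}$ for $t\le h$, and $\kappa_k\ge0$ on $[0,h]$.

Taking $t=h$ gives $\Phi(x')\ge\Phi(x)$. The same comparison of slopes gives $\Phi(x)\le\Phi(c)=\beta$. For $t=h+r$ with $r\ge0$,

$$
(x'-x)\kappa_k(t)=(\Phi(x')-\beta)e^{-x'r}-(\Phi(x)-\beta)e^{-xr}\ge(\beta-\Phi(x))(e^{-xr}-e^{-x'r})\ge0 .
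$$

The case of a double pole follows by letting $x$ increase to $x'$.

For $\alpha<a$, the transform (9) converges at $s=-\alpha$, and

$$
\int_0^\infty\kappa_k(t)e^{\alpha t}dt=1-\frac{e^{h\alpha}\,(\Phi(\alpha)-\beta)}{(x-\alpha)(x'-\alpha)} .
$$

This is less than 1 if $\alpha<\alpha^*$. It is at most 1 for $\alpha=0$ if $\alpha^*\ge0$.

Finally, $d_k\,y_k[\tilde u]=(D_k-D_-)q+\beta q(\cdot-h)1_{t\ge h}$ is linear in $q$. Write $q=q^{(0)}+q^{(1)}$, where $D_kq^{(0)}=0$ and $q^{(1)}$ has zero initial position and velocity. By (9), the contribution of $q^{(1)}$ is exactly $\kappa_k*D_kq$. The contribution of $q^{(0)}$ is bounded as in (10), since $\omega_k,\omega_k'\ge a$. □

## B Proof of Lemma 4.2

The hypothesis $\alpha^*<0$ means that $\beta>\Phi(0)=aa'$.

### B.1 A periodic profile

Let $g=aa'/(cc')<1$. The step response of $D_-/D_+$ is $g-\Gamma(t)$, where

$$
\Gamma(t)=\frac1{c'-c}\left(\frac{\phi(c)}{c}e^{-ct}-\frac{\phi(c')}{c'}e^{-c't}\right),
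$$

with the limit taken if $c=c'$. We have $\Gamma(0)=g-1<0$, and $\Gamma$ tends to zero exponentially. By (5), $\Gamma(h)=\beta/(cc')>g$.

Set $\eta=(\Gamma(h)-g)/3$ and $\ell=g+2\eta$. Choose $0<t_1<h<t_2$ such that $\Gamma\le\eta$ outside $[t_1,t_2]$, and let $T_0=t_2+1$.

For $T>T_0$, let $f$ be the $T$-periodic function that is zero on $[0,T_0]$, rises linearly to 1 on $[T_0,T)$, and jumps back to zero at $T$. Let $\psi$ be the periodic solution of $D_+\psi=f$, and let $F=D_-\psi$. Superposing step responses gives, for $0\le t<T$,

$$
F(t)=gf(t)+\sum_{l\ge0}\Gamma(t+lT)-\int_0^\infty\Gamma(r)\dot f(t-r)\,dr ,
$$

where $\dot f$ is the slope of $f$ away from its jumps. Since $0\le\dot f\le1/(T-T_0)$, the difference $F-gf-\Gamma$ tends to zero uniformly on $[0,T)$ as $T\to\infty$. Fix $T$ such that it is smaller than $\eta$ in absolute value. Then

$$
F(h)>\ell,\qquad F\le\ell\ \text{ on }[0,T)\setminus[t_1,t_2]. \tag{24}
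$$

### B.2 Sampling

Let $\tau=T/n$, with $n$ so large that $2\tau<\min(t_1,1,T-T_0)$ and $F>\ell$ on $[h-2\tau,h+\tau]$. This is possible because $F$ is continuous at $h$. Set $m=\int B_->0$ and, using (18),

$$
Q=\Delta_-\psi=B_-*F .
$$

The function $Q$ is continuous, and $Q(t)/m$ is an average of $F$ over $[t-2\tau,t]$. Hence $Q>\ell m$ on $[h,h+\tau]$. By (24), $Q\le\ell m$ on $[0,T)\setminus[t_1,t_2+2\tau]$.

The interval $J=[2\tau,T_0]$ contains $[t_1,t_2+2\tau]$ in its interior. On $J$ we have $D_+Q=\Delta_-f=0$. A nonzero solution of this equation has at most one critical point. So $Q$ increases strictly and then decreases strictly on $J$. The set $\{Q>\ell m\}\cap[0,T)$ is therefore an interval $(t_-,t_+)\subset J$ of length greater than $\tau$.

The difference $Q(t+\tau)-Q(t)$ is positive at $t_-$ and negative at $t_+-\tau$. It vanishes at some $t_0$ in between. Let

$$
M=Q(t_0)=Q(t_0+\tau)>\ell m>0 .
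$$

Then $Q<M$ on $[0,T)\setminus[t_0,t_0+\tau]$.

Let $\Psi\in\mathbb R^n$ have the components $\psi(t_0+j\tau)$, so that $(K_\pm^T\Psi)_j=(\Delta_\pm\psi)(t_0+j\tau)$. Define

$$
\mu=M\mathbf 1-K_-^T\Psi,\qquad\nu=K_+^T\Psi .
$$

Since the matrices commute, $K_+^T\mu+K_-^T\nu=Mk_+\mathbf 1$. The component $\mu_j=M-Q(t_0+j\tau)$ is zero for $j=0,1$ and positive otherwise.

By (18), $\nu_j=(B_+*f)(t_0+j\tau)\ge0$. It is zero for $j=0,1$, because $t_0$ and $t_0+\tau$ lie in $J$. It is positive whenever $t_0+j\tau\in(T_0,T)$. This holds for two consecutive indices, since $T-T_0>2\tau$. Thus $(\mu,\nu)$ is a certificate. □
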